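\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large On the Robustness of the Integrable Trajectories of Urysohn Control Systems without a Smallness Condition on the Kernel}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\textbf{Abstract.}
A control system governed by a Urysohn integral equation is studied, with controls in a closed ball of $L_q$ and trajectories in $L_p$, $1<p,q<\infty$. The term outside the integral is a contraction in the state. The kernel is a Carath\'eodory function of growth $O(|x|^p)+o(|u|^q)$ and need not be small. For a uniquely solvable system which is affine in the control, it is proved that the trajectories are uniformly robust under fast consumption of the remaining control resource if and only if they form a bounded set. Three more results are obtained when the kernel satisfies a Lipschitz condition in the state. The boundedness in this criterion is automatic if uniqueness persists under small changes of the free term. The deviation of a regular (nondegenerate) trajectory is determined up to a constant factor. Finally, with no assumption on solvability, for almost every free term all trajectories of a Baire generic control are robust. Examples show the limits of these statements.

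\vspace{3mm}

\textbf{Keywords:} Urysohn integral equation, integral constraint, integrable trajectory, robustness, Leray--Schauder degree.

\section{Introduction}

Integral equations describe processes with nonlocal interaction, and they admit trajectories which are merely integrable (see, e.g., \cite{cor,kzps}). When the control spends a finite stock of energy or fuel, it is constrained by an integral norm (see, e.g., \cite{kra}). Such a constraint allows the unused part of the stock to be spent on a set of arbitrarily small measure. A trajectory is called robust if this operation changes it only slightly. The change of the control is not small in norm, so robustness does not follow from the usual continuous dependence.

N.~Huseyin, A.~Huseyin and Guseinov \cite[Theorem 3.1]{hhg}, building on \cite{hus}, proved uniform robustness of the integrable trajectories of a control affine Urysohn system. They assume conjugate exponents $p$, $q$ and the inequality
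\begin{equation}\label{old}
6^{p-1}\left[\kappa_0^p+\lambda^p\kappa_1^p+\lambda^pr^p\kappa_2^p\mu(\Omega)\right]<1,
\end{equation}
where the $\kappa_i$ are norms of the Lipschitz coefficients, $\lambda$ multiplies the integral and $r$ is the total resource. A.~Huseyin \cite{ah} treated kernels which are nonlinear in the control. Other versions are given for Urysohn equations in \cite{hh,hhg21} and for differential equations in \cite{ural,hhg22}. To the author's knowledge, all these results for Urysohn equations rely on small Lipschitz constants. The present paper determines what can take the place of this smallness.

Several of the tools have a long history. Compactness of Urysohn operators is studied in \cite{kzps,vat}, and continuous dependence for abstract operator equations in \cite{art}. Essential solutions and the associated category argument go back to Fort \cite{for}. Section 4 adapts Smale's finite dimensional reduction \cite{sma} (see \cite{sha} for a Lipschitz transversality theorem), and the idea that almost every additive perturbation regularizes a nonlinearity \cite{cg,gg}. The versions needed here are proved below.

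Section 2 lists the assumptions and establishes the compactness properties. Section 3 contains the main result: a uniquely solvable affine system is uniformly robust exactly when its set of trajectories is bounded (Theorem \ref{t1}). For Lipschitz kernels it is then shown that (\ref{old}) can be replaced by solvability together with uniqueness for nearby free terms (Theorem \ref{t2}), and two-sided estimates of the deviation are derived (Theorems \ref{t3} and \ref{t4}). Section 4 treats Lipschitz kernels without any solvability assumption, for almost every free term and generic controls (Theorem \ref{t5}). Counterexamples are collected in Section 5.

\section{Preliminaries}

The object of study is the system
\begin{equation}\label{sys}
x(\xi)=h(\xi)+f(\xi,x(\xi))+\int_\Omega K(\xi,s,x(s),u(s))\,ds ,
\end{equation}
with state $x\in\mathbb R^n$ and control $u\in\mathbb R^m$. Here $\Omega\subset\mathbb R^k$ is a compact set of Lebesgue measure $\mu(\Omega)>0$. The exponents $p,q\in(1,\infty)$ are unrelated, and $p'=p/(p-1)$. The function $h\in L_p=L_p(\Omega;\mathbb R^n)$ is called the free term. For $r>0$ the set of admissible controls is
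\[
U=\{u\in L_q(\Omega;\mathbb R^m):\|u\|_q\le r\}.
\]
A trajectory generated by $u\in U$ is a function $x\in L_p$ for which (\ref{sys}) holds almost everywhere. The set of all trajectories is denoted by $\mathbf X$. The system is called \emph{affine} if $K=K_1(\xi,s,x)+K_2(\xi,s,x)u$.

We write $|\cdot|$ for the Euclidean norm and $\chi_E$ for the indicator of $E$. For $1\le t<\infty$, $L_{p,t}$ is the space of measurable functions $g$ on $\Omega\times\Omega$ with finite norm $\|g\|_{p,t}=(\int_\Omega\|g(\xi,\cdot)\|_t^p\,d\xi)^{1/p}$. The inequalities in the following conditions are required for almost all (a.a.) $\xi$ or $(\xi,s)$ and for all values of the other variables.

\vspace{2mm}

\textbf{2.A.} The function $f$ is measurable in $\xi$, $f(\xi,0)=0$, and for some $\kappa_0<1$
\[
|f(\xi,x_1)-f(\xi,x_2)|\le\kappa_0|x_1-x_2| .
\]

\textbf{2.B.} The kernel $K$ is measurable in $(\xi,s)$ and continuous in $(x,u)$. There is a nonnegative $b\in L_p(\Omega;\mathbb R)$ such that for every $\varepsilon>0$ one can find $c_\varepsilon\ge0$ and $\beta_\varepsilon\in L_{p,1}$ with
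\[
|K(\xi,s,x,u)|\le\beta_\varepsilon(\xi,s)+b(\xi)\left[c_\varepsilon|x|^p+\varepsilon|u|^q\right].
\]

\textbf{2.C.} There are nonnegative $\gamma_1\in L_{p,p'}$ and $\gamma_2\in L_p(\Omega;\mathbb R)$ with
\[
|K(\xi,s,x_1,u)-K(\xi,s,x_2,u)|\le\left[\gamma_1(\xi,s)+\gamma_2(\xi)|u|^{q/p'}\right]|x_1-x_2| .
\]

Conditions 2.A and 2.B are assumed throughout Sections 2--4. Condition 2.C is assumed only where it is mentioned.

The systems of \cite{hhg} satisfy all three conditions. Indeed, include $\lambda$ in $K$ and $f(\cdot,0)$ in $h$. In \cite{hhg} the system is affine, $q=p'$, Condition 2.C holds with a constant $\gamma_2$, and $K_i^0=|K_i(\cdot,\cdot,0)|\in L_{p,p}$. Put
$b(\xi)=1+\gamma_2+\|\gamma_1(\xi,\cdot)\|_q+\|K_2^0(\xi,\cdot)\|_p$. Young's inequality gives
\begin{align*}
|K|&\le K_1^0+\gamma_1|x|+K_2^0|u|+\gamma_2|x||u|\\
&\le K_1^0+b\left[(\gamma_1/b)^q+C_\varepsilon(K_2^0/b)^p\right]+b\left[(1+C_\varepsilon)|x|^p+\varepsilon|u|^q\right],
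\end{align*}
which is 2.B. Of the inequality (\ref{old}) we keep only its consequence $\kappa_0<1$.

The term $f$ can be eliminated. By the contraction principle, $x\mapsto x-f(\xi,x)$ has an inverse $\varphi(\xi,\cdot)$, which is measurable in $\xi$, vanishes at $0$, and satisfies
\[
\frac{|y_1-y_2|}{1+\kappa_0}\le|\varphi(\xi,y_1)-\varphi(\xi,y_2)|\le\frac{|y_1-y_2|}{1-\kappa_0}.
\]
The substitution $y=x-f(\cdot,x)$ is therefore a bi-Lipschitz homeomorphism of $L_p$. It turns (\ref{sys}) into a system with the same free term, with $f=0$, and with the kernel $K(\xi,s,\varphi(s,y),u)$. Affinity and 2.B are preserved, and so is 2.C, with $\gamma_i$ replaced by $\gamma_i/(1-\kappa_0)$. \emph{Hence we take $f=0$ in all proofs.} The operators
\[
G_u(x)(\xi)=\int_\Omega K(\xi,s,x(s),u(s))\,ds,\qquad F_u=I-G_u
\]
always refer to the transformed system, which reads $F_u(x)=h$.

For $u\in U$, Condition 2.B gives
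\begin{equation}\label{dom}
|G_u(x)(\xi)|\le\|\beta_1(\xi,\cdot)\|_1+b(\xi)\left[c_1\|x\|_p^p+r^q\right].
\end{equation}
Thus every bounded set of trajectories lies in a set
$D_g=\{x\in L_p:|x|\le g\ \mbox{a.e.}\}$, where $g\ge0$ is $p$-integrable. Under 2.C put
\[
\gamma_u(\xi,s)=\gamma_1(\xi,s)+\gamma_2(\xi)|u(s)|^{q/p'},\qquad
a(\xi)=\|\gamma_1(\xi,\cdot)\|_{p'}+\gamma_2(\xi)r^{q/p'} .
\]
Then $a$ is $p$-integrable and $\|\gamma_u(\xi,\cdot)\|_{p'}\le a(\xi)$. By H\"older's inequality, for every measurable $E\subset\Omega$ and every $u\in U$,
\begin{equation}\label{lip}
\int_E|K(\xi,s,x(s),u(s))-K(\xi,s,z(s),u(s))|\,ds\le a(\xi)\,\|(x-z)\chi_E\|_p .
\end{equation}
We shall also use the fact that for $\beta\in L_{p,t}$
\begin{equation}\label{ac}
\sup_{\mu(E)\le\delta}\|\beta\,\chi_{\Omega\times E}\|_{p,t}\to0\quad\mbox{as }\delta\to0 .
\end{equation}
It follows from $|\beta|\le M+(|\beta|-M)_+$ and dominated convergence as $M\to\infty$.

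\begin{proposition}\label{p1}
Let $g\ge0$ be $p$-integrable.

{\rm(i)} The quantity
\[
\omega_g(\delta)=\sup\left\{\Big\|\int_E|K(\cdot,s,x(s),u(s))|\,ds\Big\|_p:\ x\in D_g,\ u\in U,\ \mu(E)\le\delta\right\}
\]
tends to zero as $\delta\to0$.

{\rm(ii)} The set $\{G_u(x):x\in D_g,\ u\in U\}$ is precompact in $L_p$.

{\rm(iii)} Let $x_j,z_j\in D_g$ and $u_j,v_j\in U$. If $x_j-z_j\to0$ and $u_j-v_j\to0$ in measure, then $\|G_{u_j}(x_j)-G_{v_j}(z_j)\|_p\to0$.

{\rm(iv)} Under 2.C each $G_u$, $u\in U$, is Lipschitz and maps bounded subsets of $L_p$ to precompact sets.
\end{proposition}

\begin{proof}
(i) The norm in question is at most
\[
\|\beta_\varepsilon\chi_{\Omega\times E}\|_{p,1}+\|b\|_p\left[c_\varepsilon\|g\chi_E\|_p^p+\varepsilon r^q\right].
\]
Let $\delta\to0$, using (\ref{ac}), and then let $\varepsilon\to0$.

(ii) Put $Y_M=\{(x,u)\in\mathbb R^n\times\mathbb R^m:|x|\le M,\ |u|\le M\}$ and $\delta_M=(\|g\|_p/M)^p+(r/M)^q$. The set $\{g>M\}\cup\{|u|>M\}$ has measure at most $\delta_M$. Replacing $x$ and $u$ by zero on it changes $G_u(x)$ by at most $2\omega_g(\delta_M)$, which tends to zero as $M\to\infty$. So it suffices to consider pairs $(x,u)$ with values in a fixed $Y_M$.

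The map $(\xi,s)\mapsto K(\xi,s,\cdot,\cdot)$ into the separable space $C(Y_M;\mathbb R^n)$ is strongly measurable, and its norm belongs to $L_{p,1}$ by 2.B. Hence it can be approximated in the corresponding mixed norm by simple functions, and then by finite sums $\sum_i\chi_{A_i}(\xi)\chi_{B_i}(s)\phi_i$ with $\phi_i\in C(Y_M;\mathbb R^n)$. The operators with these kernels approximate $G_u(x)$ uniformly over the pairs considered. Each of them takes its values in a bounded subset of a finite dimensional space. This proves (ii).

(iii) Let $\sigma_t(\xi,s)$ be the modulus of continuity of $K(\xi,s,\cdot,\cdot)$ on $Y_M$ at scale $t$. By dominated convergence, $\|\sigma_t\|_{p,1}\to0$ as $t\to0$. For large $j$, the set on which $\max\{g,|u_j|,|v_j|\}>M$ or $|x_j-z_j|+|u_j-v_j|>t$ has measure at most $3\delta_M$. Therefore
\[
\limsup_{j\to\infty}\|G_{u_j}(x_j)-G_{v_j}(z_j)\|_p\le\|\sigma_t\|_{p,1}+2\omega_g(3\delta_M).
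\]
Let $t\to0$ and then $M\to\infty$.

(iv) The Lipschitz property follows from (\ref{lip}). If $\|x\|_p\le R$, then $E=\{|x|>M\}$ has measure at most $(R/M)^p$. Replacing $x$ by zero on $E$ changes $G_u(x)$ by at most $R\|\gamma_u\chi_{\Omega\times E}\|_{p,p'}$. By (\ref{ac}) this tends to zero as $M\to\infty$, uniformly in $x$. It remains to apply (ii) with $g\equiv M$.
\end{proof}

We use the Leray--Schauder degree $\deg(I-G,W,h)$, defined for a completely continuous $G$, a bounded open set $W$ and $h\notin(I-G)(\partial W)$. The following facts can be found in \cite[Chapter 2]{dei}. A nonzero degree implies that $x-G(x)=h$ has a solution in $W$. The degree is invariant under compact homotopies having no solutions on $\partial W$. It is odd if $G$ is odd, $h=0$ and $W$ is a ball centered at $0$ (Borsuk's theorem). A Fr\'echet derivative $G'(x)$, if it exists, is compact. If in addition $x$ is a solution and $I-G'(x)$ is injective, then the degree on all small balls centered at $x$ is $\pm1$.

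For $u_j,u\in U$ we write $u_j\rightsquigarrow u$ if either $u_j\to u$ in measure, or the system is affine and $u_j\to u$ weakly in $L_q$.

\begin{proposition}\label{p2}
Let $u_j\rightsquigarrow u$ and $h_j\to h$ in $L_p$.

{\rm(i)} If $t_j\in[0,1]$ and a bounded sequence $x_j\in L_p$ satisfies
\[
x_j=h_j+(1-t_j)G_u(x_j)+t_jG_{u_j}(x_j),
\]
then a subsequence converges in $L_p$ to a solution of $F_u(x)=h$.

{\rm(ii)} Let 2.C hold, let $W\subset L_p$ be bounded and open, and let $h\notin F_u(\partial W)$. Then for all large $j$ the degree $\deg(F_{u_j},W,h_j)$ is defined and equals $\deg(F_u,W,h)$.
\end{proposition}

\begin{proof}
(i) Pass to a subsequence along which the $h_j$ have a common $p$-integrable majorant. By (\ref{dom}) all $x_j$ then lie in one set $D_g$. By Proposition \ref{p1}(ii) we may assume that $x_j\to x\in D_g$. Proposition \ref{p1}(iii) gives $G_u(x_j)\to G_u(x)$ and $G_{u_j}(x_j)-G_{u_j}(x)\to0$.

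It remains to show that $G_{u_j}(x)\to G_u(x)$. For convergence in measure this is again Proposition \ref{p1}(iii). In the affine case, for a.a.\ $\xi$ the map $w\mapsto G_w(x)(\xi)$ from $L_q$ to $\mathbb R^n$ is affine, and by 2.B it is bounded on bounded sets. So it is weakly continuous. Thus $G_{u_j}(x)\to G_u(x)$ almost everywhere, and in $L_p$ by (\ref{dom}).

(ii) Consider the homotopy $x-(1-t)[h+G_u(x)]-t[h_j+G_{u_j}(x)]$, $t\in[0,1]$. Suppose that it has a zero $(t_j,x_j)$ with $x_j\in\partial W$ for infinitely many $j$. Part (i), applied to the free terms $(1-t_j)h+t_jh_j$, gives $h\in F_u(\partial W)$, which is excluded. So homotopy invariance applies for all large $j$.
\end{proof}

\section{Robustness of the Trajectories}

For $u\in U$ and $\delta>0$ put
\[
V_\delta(u)=\left\{v\in U:\ \|v\|_q=r,\ \ \mu\{s:v(s)\ne u(s)\}\le\delta\right\}.
\]
These are the controls which exhaust the resource and differ from $u$ on a set of measure at most $\delta$. The set $V_\delta(u)$ is nonempty, since $u$ can be replaced by a suitable constant on any set of positive measure.

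A trajectory $x$ generated by $u$ is called \emph{robust} if for every $\varepsilon>0$ there is $\delta>0$ such that each $v\in V_\delta(u)$ generates a trajectory $z$ with $\|z-x\|_p\le\varepsilon$. This is a property of the pair $(u,x)$. The system is called \emph{uniformly robust} if for every $\varepsilon$ one $\delta$ serves all such pairs with $\|u\|_q<r$. The latter is the property established in \cite[Theorem 3.1]{hhg}.

\begin{theorem}\label{t1}
Let 2.A and 2.B hold, and let every $u\in U$ generate exactly one trajectory $x_u$.

{\rm(i)} The trajectory $x_u$ is robust if and only if $\{x_v:v\in V_\delta(u)\}$ is bounded in $L_p$ for some $\delta>0$.

{\rm(ii)} If the system is uniformly robust, then $\mathbf X$ is bounded in $L_p$.

{\rm(iii)} An affine system is uniformly robust if and only if $\mathbf X$ is bounded in $L_p$.
\end{theorem}

\begin{proof}
(i) Necessity follows from the definition with $\varepsilon=1$. Suppose that the set is bounded for some $\delta$ and that $x_u$ is not robust. Then there are $\varepsilon>0$ and $v_j\in V_{1/j}(u)$ with $\|x_{v_j}-x_u\|_p>\varepsilon$. The sequence $x_{v_j}$ is bounded and $v_j\to u$ in measure. By Proposition \ref{p2}(i) and uniqueness, a subsequence converges to $x_u$, a contradiction.

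(ii) Let $\delta$ correspond to $\varepsilon=1$. Divide $\Omega$ into sets $E_1,\dots,E_N$ with $0<\mu(E_i)\le\delta$. Let $\|u\|_q<r$, and put $u_0=0$, $u_i=u\chi_{E_1\cup\dots\cup E_i}$. Let $v_i$ coincide with $u_i$ outside $E_i$ and be a constant on $E_i$, chosen so that $\|v_i\|_q=r$. Then $v_i\in V_\delta(u_{i-1})\cap V_\delta(u_i)$, whence $\|x_{u_i}-x_{u_{i-1}}\|_p\le2$. Summation gives $\|x_u-x_0\|_p\le2N$.

If $\|u\|_q=r$, then for some $i$ the control $w=u\chi_{\Omega\setminus E_i}$ has norm less than $r$, and $u\in V_\delta(w)$. Hence $\|x_u-x_0\|_p\le2N+1$ for every $u\in U$.

(iii) Only sufficiency is left. Suppose that $\mathbf X$ is bounded and that there are $\varepsilon>0$, $u_j\in U$ and $v_j\in V_{1/j}(u_j)$ with $\|x_{u_j}-x_{v_j}\|_p>\varepsilon$. Since $U$ is weakly sequentially compact, we may assume that $u_j\to u\in U$ weakly. The differences $v_j-u_j$ are bounded in $L_q$ and vanish outside sets of measure at most $1/j$. By H\"older's inequality they tend weakly to zero, so $v_j\to u$ weakly as well. By Proposition \ref{p2}(i), both $x_{u_j}$ and $x_{v_j}$ converge to $x_u$ along a subsequence. This contradicts their choice.
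\end{proof}

For Lipschitz kernels the bound on the trajectories can be deduced from uniqueness. Under 2.C we call a trajectory $x$ generated by $u$ \emph{essential} if every neighbourhood of $x$ contains a bounded open set $W$ with $h\notin F_u(\partial W)$ and $\deg(F_u,W,h)\ne0$.

\begin{proposition}\label{p3}
Let 2.C hold and let $x$ be generated by $u\in U$.

{\rm(i)} If $x$ is essential, $u_j\rightsquigarrow u$ and $\varepsilon>0$, then for all large $j$ the control $u_j$ generates a trajectory within distance $\varepsilon$ of $x$. In particular, $x$ is robust.

{\rm(ii)} If $F_u$ is injective near $x$, then $x$ is essential.
\end{proposition}

\begin{proof}
(i) Apply Proposition \ref{p2}(ii) to a set $W$ of nonzero degree in the $\varepsilon$-neighbourhood of $x$. Robustness follows because any sequence $v_j\in V_{1/j}(u)$ tends to $u$ in measure.

(ii) We use the homotopy from the classical proof of invariance of domain,
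\[
H(t,e)=F_u\Big(x+\frac{e}{1+t}\Big)-F_u\Big(x-\frac{te}{1+t}\Big),\qquad t\in[0,1],\ \|e\|_p\le\rho .
\]
It is a compact perturbation of the identity, and for small $\rho$ it does not vanish when $\|e\|_p=\rho$. Moreover, $H(0,e)=F_u(x+e)-h$ and $H(1,\cdot)$ is odd. By Borsuk's theorem the degree of $F_u$ at $h$ on every small ball centered at $x$ is odd.
\end{proof}

\begin{theorem}\label{t2}
Let 2.A--2.C hold. Suppose that every $u\in U$ generates a trajectory, and that for every $u\in U$ equation {\rm(\ref{sys})} has at most one solution for each free term in some neighbourhood of $h$, which may depend on $u$. Then every trajectory is robust. If the system is affine, then $\mathbf X$ is bounded and the system is uniformly robust.
\end{theorem}

\begin{proof}
Since $F_u$ is continuous, the assumption makes it injective near $x_u$. By Proposition \ref{p3}, $x_u$ is essential and robust.

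Let the system be affine and suppose that $\|x_{u_j}\|_p\to\infty$. We may assume that $u_j\to u\in U$ weakly. Proposition \ref{p3}(i) and uniqueness give $\|x_{u_j}-x_u\|_p\le1$ for large $j$, which is impossible. So $\mathbf X$ is bounded, and Theorem \ref{t1}(iii) applies.
\end{proof}

In particular, if an affine system satisfying 2.A--2.C is also affine in the state, then unique solvability for every $u\in U$ and the one given free term implies uniform robustness, however large the kernel is.

We turn to the size of the deviation. For a trajectory $x$ generated by $u$, and for $v\in U$, put
\[
d_v(\xi)=\int_{\{v\ne u\}}\left[K(\xi,s,x(s),v(s))-K(\xi,s,x(s),u(s))\right]ds .
\]
This function is computed from the unperturbed trajectory, and it is not changed by the elimination of $f$. We call $x$ \emph{regular} if it is essential and there are $c,\rho>0$ such that
\begin{equation}\label{reg}
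\|F_u(z)-h\|_p\ge c\|z-x\|_p\qquad\mbox{whenever }\|z-x\|_p\le\rho .
\end{equation}
Theorems \ref{t4} and \ref{t5} supply regular trajectories.

\begin{theorem}\label{t3}
Let 2.A--2.C hold and let $x$ be a regular trajectory generated by $u\in U$. Then there are $\delta_0,C>0$ and a neighbourhood of $x$ such that every $v\in V_{\delta_0}(u)$ generates at least one trajectory in this neighbourhood, and each such trajectory $z$ satisfies
\begin{equation}\label{two}
C^{-1}\|d_v\|_p\le\|z-x\|_p\le C\|d_v\|_p .
\end{equation}
\end{theorem}

\begin{proof}
Take the ball from (\ref{reg}) as the neighbourhood. For small $\delta_0$ the trajectory $z$ exists by Proposition \ref{p3}(i). Let $E=\{v\ne u\}$. Since $z-x-d_v=G_v(z)-G_v(x)$, inequality (\ref{lip}) gives
\[
|z(\xi)-x(\xi)-d_v(\xi)|\le a(\xi)\|z-x\|_p\quad\mbox{for a.a. }\xi .
\]
This implies $\|d_v\|_p\le(1+\|a\|_p)\|z-x\|_p$, which is the left inequality in (\ref{two}). It also implies
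\begin{equation}\label{loc}
\|(z-x)\chi_E\|_p\le\|d_v\|_p+\|a\chi_E\|_p\|z-x\|_p .
\end{equation}

Next,
\[
F_u(z)-h=G_v(z)-G_u(z)=d_v+[G_v(z)-G_v(x)]-[G_u(z)-G_u(x)].
\]
The integrals over $\Omega\setminus E$ in the two brackets cancel. Hence (\ref{reg}), (\ref{lip}) and (\ref{loc}) yield
\begin{align*}
c\|z-x\|_p&\le\|d_v\|_p+2\|a\|_p\|(z-x)\chi_E\|_p\\
&\le(1+2\|a\|_p)\|d_v\|_p+2\|a\|_p\|a\chi_E\|_p\|z-x\|_p .
\end{align*}
Decrease $\delta_0$ so that $2\|a\|_p\|a\chi_E\|_p\le c/2$ whenever $\mu(E)\le\delta_0$. Then $\|z-x\|_p\le2c^{-1}(1+2\|a\|_p)\|d_v\|_p$.
\end{proof}

For instance, if the system is affine and $\|K_2(\cdot,s,x(s))\|_p\le M$ for a.a.\ $s$, then $\|d_v\|_p\le M\|v-u\|_1\le2rM\delta^{1-1/q}$ for $v\in V_\delta(u)$. The equation $x(\xi)=\int_\Omega u(s)\,ds$ shows that this exponent is attained.

The hypotheses of the next theorem can be read off from the data. In its first part only the resource already consumed is restricted, while the remaining resource may be arbitrarily large. Put
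\[
L(t)=\kappa_0+\|\gamma_1\|_{p,p'}+\|\gamma_2\|_p\,t^{q/p'} .
\]
We say that the system is of Volterra type if $K(\xi,s,\cdot,\cdot)=0$ whenever the first coordinates satisfy $s_1>\xi_1$.

\begin{theorem}\label{t4}
Let 2.A--2.C hold.

{\rm(i)} If $u\in U$ and $L(\|u\|_q)<1$, then $u$ generates exactly one trajectory, and it is regular.

{\rm(ii)} If $L(r)<1$, or if the system is of Volterra type, then every $u\in U$ generates exactly one trajectory $x_u$ and the system is uniformly robust. Moreover, {\rm(\ref{two})} holds with $x=x_u$, $z=x_v$ and one constant $C$ for all $u,v\in U$.
\end{theorem}

\begin{proof}
(i) After the elimination of $f$, the operator $G_u$ has Lipschitz constant at most $(L(\|u\|_q)-\kappa_0)/(1-\kappa_0)<1$. So $F_u$ is a bi-Lipschitz bijection, and Proposition \ref{p3}(ii) applies.

(ii) We claim that each $F_v$, $v\in U$, is onto, and that for some $c>0$ independent of $v$
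\begin{equation}\label{inv}
\|F_v(x)-F_v(z)\|_p\ge c\|x-z\|_p\qquad(x,z\in L_p).
\end{equation}
If $L(r)<1$, this follows as in (i). In the Volterra case, cut $\Omega$ by hyperplanes $\xi_1=\mathrm{const}$ into consecutive layers $S_1,\dots,S_N$ with $\|a\chi_{S_i}\|_p\le1/2$. The equation is then solved layer by layer by the contraction principle. Let $\Delta$ be the left side of (\ref{inv}), and put $\sigma_0=0$, $\sigma_i=\|(x-z)\chi_{S_1\cup\dots\cup S_i}\|_p$. By (\ref{lip}), $\sigma_i\le\sigma_{i-1}+\Delta+\sigma_i/2$. Thus $\sigma_N\le2^{N+1}\Delta$, which proves the claim.

Since $F_v(x_v)-F_v(x_u)=d_v$, the estimate (\ref{two}) follows from (\ref{inv}) and (\ref{lip}). Also $c\|x_v\|_p\le\|h+G_v(0)\|_p$, so by (\ref{dom}) the set $\mathbf X$ is bounded and lies in some $D_g$. Consequently $\|x_v-x_u\|_p\le2c^{-1}\omega_g(\delta)$ for all $u\in U$ and $v\in V_\delta(u)$.
\end{proof}

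Inequality (\ref{old}) implies $L(r)<2^{-1/p'}$. Hence the uniform robustness proved in \cite{hhg} is a special case of each of Theorems \ref{t1}, \ref{t2} and \ref{t4}. The approximation result \cite[Theorem 3.2]{hhg} extends as well. Let $\mathbf X^*$ be the set of trajectories generated by controls with $\|u\|_q=r$.

\begin{corollary}
Let 2.A and 2.B hold, let every $u\in U$ generate exactly one trajectory, and let $\mathbf X$ be bounded. Then the Hausdorff distance in $L_p$ between $\mathbf X$ and $\mathbf X^*$ is zero. If the system is affine, then $\mathbf X$ is compact and equals the closure of $\mathbf X^*$.
\end{corollary}

\begin{proof}
By Theorem \ref{t1}(i) every trajectory is robust, so it lies in the closure of $\mathbf X^*\subset\mathbf X$. In the affine case $\mathbf X$ is compact by the weak compactness of $U$ and Proposition \ref{p2}(i).
\end{proof}

\section{Robustness without Unique Solvability}

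In this section a control may generate several trajectories or none. A subset of $L_p$ is called \emph{Haar null} if it is contained in a universally measurable set $A$ such that, for some Borel probability measure $\nu$, one has $\nu(A-h_0)=0$ for all $h_0\in L_p$. Countable unions of Haar null sets are Haar null, and such sets have empty interior \cite{chr}. The words ``almost every free term'' refer to this notion. Continuous images of Borel subsets of Polish spaces are universally measurable, which settles the measurability of the sets in the next two propositions.

\begin{proposition}\label{p4}
Let $Z\subset\Omega\times\mathbb R^n$ be a Borel set of Lebesgue measure zero, and let
\[
B=\{x\in L_p:\ \mu\{s:(s,x(s))\in Z\}>0\}.
\]
Then $B$ is a Borel set, and $B-\mathcal C$ is Haar null for every nonempty compact $\mathcal C\subset L_p$.
\end{proposition}

\begin{proof}
The functional $x\mapsto\int_\Omega\chi_A(s,x(s))\,ds$ is lower semicontinuous for open $A$, and hence is Borel for every Borel $A$ by the monotone class theorem. So $B$ is Borel.

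Choose a sequence of cubes in $\mathbb R^{k+n}$ of finite total volume such that each point of $Z$ lies in infinitely many of them. Discard finitely many cubes and group the rest into consecutive finite blocks, so that the doubled cubes of the $j$th block have total volume at most $2^{-(n+1)j}$. We obtain Lipschitz functions $\psi_j:\mathbb R^{k+n}\to[0,1]$ with $\int\psi_j\le2^{-(n+1)j}$ and $\sum_j\psi_j=\infty$ on $Z$.

The functional $J_j(x)=\int_\Omega\psi_j(s,x(s))\,ds$ is Lipschitz on $L_p$. Hence there is a finite set $\mathcal C_j\subset\mathcal C$, with $M_j$ elements, such that
\begin{equation}\label{net}
\sup_{w\in\mathcal C}J_j(y+w)\le\max_{w\in\mathcal C_j}J_j(y+w)+2^{-j}\qquad\mbox{for all }y\in L_p .
\end{equation}
Divide $\Omega$ into finitely many cells of measure at most $8^{-j}/M_j$. Let $\eta_j$ be a random function which is constant on each cell, with value uniformly distributed in $[0,2^{-j}]^n$. All these values, for all cells and all $j$, are taken to be independent. The series $\eta=\sum_j\eta_j$ converges uniformly.

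Fix $y\in L_p$. The mean of $J_j(y+\eta_j)$ is at most $2^{nj}\int\psi_j\le2^{-j}$. The contributions of different cells are independent, and each is bounded by the measure of its cell. So the variance is at most $8^{-j}\mu(\Omega)/M_j$, and Chebyshev's inequality gives
\[
\mathbb P\{J_j(y+\eta_j)>2\cdot2^{-j}\}\le2^{-j}\mu(\Omega)/M_j .
\]
Now fix $h_0\in L_p$. Condition on $\eta-\eta_j$, sum over $w\in\mathcal C_j$ and use (\ref{net}) to obtain
\[
\mathbb P\Big\{\sup_{w\in\mathcal C}J_j(h_0+\eta+w)>3\cdot2^{-j}\Big\}\le2^{-j}\mu(\Omega).
\]
By the Borel--Cantelli lemma, almost surely $\sum_jJ_j(h_0+\eta+w)<\infty$ for all $w\in\mathcal C$ simultaneously. On the other hand, $\sum_jJ_j=\infty$ on $B$. Thus $h_0+\eta\notin B-\mathcal C$ almost surely, and the law of $\eta$ is the required measure.
\end{proof}

\begin{proposition}\label{p5}
Let $G:L_p\to L_p$ be continuous and $F=I-G$. Let $\Sigma$ be a Borel set at each point $x$ of which $G$ has a compact Fr\'echet derivative and $I-G'(x)$ is not injective. Then $F(\Sigma)$ is Haar null.
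\end{proposition}

\begin{proof}
Take nonzero finite rank projections $P_N$ in $L_p$ converging strongly to $I$, for example averages over finer and finer partitions. Then $\|(I-P_N)T\|\to0$ for every compact linear operator $T$. So $\Sigma$ is covered by the closed sets
\[
\left\{x:\ \|(I-P_N)(G(x+e)-G(x))\|_p\le\tfrac12\|e\|_p\ \mbox{ whenever }\|e\|_p\le1/j\right\},
\]
where $N,j\ge1$. By separability, it suffices to treat a Borel set $S\subset\Sigma$ which lies in one of these sets and has diameter at most $1/j$. Write $P=P_N$, $Q=I-P$, $Y=P(L_p)$ and $l=\dim Y$. We show that $(F(S)-h_0)\cap Y$ has Lebesgue measure zero in $Y$ for every $h_0$. A nondegenerate Gaussian measure on $Y$ can then be taken as $\nu$.

Let $S_0=\{x\in S:F(x)\in h_0+Y\}$. For $x,x+e\in S_0$ we have $Qe=Q(G(x+e)-G(x))$, whence $\|e\|_p\le2\|Pe\|_p$. Therefore the formula $\Psi(Px)=F(x)-h_0$ defines a map from the bounded set $A=P(S_0)\subset Y$ into $Y$. We must show that $\Psi(A)$ is a null set.

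Fix $x\in S_0$ and put $T=G'(x)$. Then $\|QT\|\le1/2$, so $I-QT$ is invertible. For $x+e\in S_0$ we have $Pe=(I-QT)e+o(\|e\|_p)$. Consequently
\[
\Psi(Px+Pe)-\Psi(Px)=P(I-T)e+o(\|e\|_p)=\Lambda Pe+o(\|Pe\|_p),
\]
where $\Lambda=P(I-T)(I-QT)^{-1}|_Y$. Choose $e_0\ne0$ with $Te_0=e_0$. Then $Pe_0=(I-QT)e_0\ne0$ and $\Lambda Pe_0=0$. So $\Lambda$ is singular.

Let $O(y,t)$ denote the ball in $Y$ with center $y$ and radius $t$. We have shown that for each $y\in A$ the set $\Psi(A\cap O(y,5t))$ has diameter at most a constant times $t$ and lies within distance $o(t)$ of a hyperplane. Given $\varepsilon>0$, choose $t_y\in(0,1]$ such that the outer measure of this set for $t=t_y$ is at most $\varepsilon t_y^l$. Vitali's covering lemma gives countably many disjoint balls $O(y,t_y)$ whose fivefold enlargements cover $A$. For these balls $\sum t_y^l$ is bounded independently of $\varepsilon$, because $A$ is bounded. Letting $\varepsilon\to0$ shows that $\Psi(A)$ is null.
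\end{proof}

\begin{theorem}\label{t5}
Let 2.A--2.C hold.

{\rm(i)} For every $u\in U$ there is a Haar null set $\mathcal N_u\subset L_p$ such that for $h\notin\mathcal N_u$ all trajectories generated by $u$ are regular. In particular, they are robust and Theorem \ref{t3} applies to them.

{\rm(ii)} There is a set $\mathcal N\subset L_p$, both Haar null and of first category, such that for $h\notin\mathcal N$ the controls which generate a nonrobust trajectory form a set of first category in $(U,\|\cdot\|_q)$.
\end{theorem}

\begin{proof}
(i) Put $\Phi(\xi,s,y)=K(\xi,s,y,u(s))$. After a change on a null set of pairs $(\xi,s)$, this function is Borel, and is Lipschitz in $y$ for all $(\xi,s)$. The triples $(\xi,s,y)$ at which it is not differentiable in $y$ form a Borel set, which is null by the theorems of Rademacher and Fubini. Let $Z$ consist of the pairs $(s,y)$ for which differentiability fails on a set of $\xi$ of positive measure. Then $Z$ is a Borel null set. Define $B$ as in Proposition \ref{p4}.

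Let $x\notin B$. The matrix $\Phi_y(\xi,s,x(s))$ exists for a.a.\ $(\xi,s)$ and has norm at most $\gamma_u(\xi,s)$. It is therefore the kernel of a bounded operator $T$ in $L_p$. For $e\in L_p$ put
\[
\theta_e(\xi,s)=\frac{|\Phi(\xi,s,x(s)+e(s))-\Phi(\xi,s,x(s))-\Phi_y(\xi,s,x(s))e(s)|}{|e(s)|},
\]
with $\theta_e=0$ where $e(s)=0$. Then $\theta_e\le2\gamma_u$ and
\[
\|G_u(x+e)-G_u(x)-Te\|_p\le\|\theta_e\|_{p,p'}\|e\|_p .
\]
Every sequence $e_j\to0$ in $L_p$ has a subsequence tending to zero almost everywhere, and along it $\|\theta_{e_j}\|_{p,p'}\to0$ by dominated convergence. Thus $T$ is the Fr\'echet derivative of $G_u$ at $x$. It is compact because $G_u$ is completely continuous.

Let $\mathcal C_R$ be the closure of $\{G_u(x):\|x\|_p\le R\}$, which is compact. Since $F_u(B)\subset\bigcup_{R=1}^\infty(B-\mathcal C_R)$, the set $F_u(B)$ is Haar null by Proposition \ref{p4}.

Let $\Sigma$ be the set of $x\notin B$ at which $I-G_u'(x)$ is not injective. By the Fredholm alternative, a point $x\notin B$ lies outside $\Sigma$ exactly when it belongs to one of the closed sets
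\[
\{x:\ \|F_u(x+e)-F_u(x)\|_p\ge\|e\|_p/j\ \mbox{ whenever }\|e\|_p\le1/j\},\qquad j\ge1 .
\]
So $\Sigma$ is Borel, and $F_u(\Sigma)$ is Haar null by Proposition \ref{p5}. Put $\mathcal N_u=F_u(B\cup\Sigma)$. If $h\notin\mathcal N_u$, then each solution $x$ of $F_u(x)=h$ lies outside $B\cup\Sigma$. It satisfies (\ref{reg}), and the degree on small balls centered at $x$ is $\pm1$. Hence $x$ is regular.

(ii) Let $O$ run through the open balls of $L_p$ with rational radii and centers in a fixed countable dense set, and let $2O$ be the concentric ball of twice the radius. Denote by $\mathcal B_O$ the set of pairs $(h,u)\in L_p\times U$ with the following two properties:

(a) $h\in F_u(\overline O)$;

(b) no open set $W\subset2O$ satisfies both $h\notin F_u(\partial W)$ and $\deg(F_u,W,h)\ne0$.

By parts (i) and (ii) of Proposition \ref{p2}, respectively, these properties define closed sets. So $\mathcal B_O$ is closed. The union of all $\mathcal B_O$ is exactly the set of pairs $(h,u)$ which have a nonessential trajectory.

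Take a sequence $u_i$ dense in $U$. Each closed set $\{h:(h,u_i)\in\mathcal B_O\}$ is contained in $\mathcal N_{u_i}$, so it is Haar null and nowhere dense. Let $\mathcal N$ be the union of these sets over all $i$ and $O$. If $h\notin\mathcal N$, then each closed set $\{u\in U:(h,u)\in\mathcal B_O\}$ contains none of the $u_i$, and so is nowhere dense in $U$. A control outside the union of these countably many sets generates only essential trajectories. They are robust by Proposition \ref{p3}(i).
\end{proof}

The theorem does not assert that trajectories exist. They do exist for all $h$ and $u$ if, for example, 2.B holds with $c_1=0$. In that case $G_u(L_p)$ is bounded by (\ref{dom}), and Schauder's theorem applies.

\section{Examples}

In all examples $\Omega=[0,1]$, $p=q=2$ and $m=1$. From Example \ref{e2} on, Conditions 2.A--2.C hold.

\begin{example}
\emph{Theorem \ref{t1} fails in the limiting cases of 2.A and 2.B.} The equation
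$x(\xi)=x(\xi)+\int_0^\xi(u(s)-x(s))\,ds$
has $\kappa_0=1$, and its only trajectory is $x=u$. The equation $x(\xi)=\int_0^1u(s)^2\,ds$ satisfies the inequality in 2.B for $\varepsilon=1$, but not for all $\varepsilon$. In both cases trajectories are unique and $\mathbf X$ is bounded, but no trajectory with $\|u\|_2<r$ is robust.
\end{example}

\begin{example}\label{e2}
\emph{Uniqueness for the given free term alone does not imply robustness.} Let $\Gamma=\{(0,0)\}\cup\{(t,1/t):t\ne0\}$, a closed subset of $\mathbb R^2$. Consider the affine system
\[
x_1(\xi)=\int_0^1u(s)\,ds,\qquad x_2(\xi)=\int_0^1\left[x_2(s)+\mathrm{dist}(x(s),\Gamma)\right]ds .
\]
Its trajectory is constant and equals the unique point of $\Gamma$ with first coordinate $\int_0^1u$. The control $u=0$ gives $x=0$. The control $r\delta^{-1/2}\chi_{[0,\delta]}\in V_\delta(0)$ gives $x_2=r^{-1}\delta^{-1/2}$, which tends to infinity as $\delta\to0$.
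\end{example}

\begin{example}
\emph{Affinity cannot be omitted in Theorem \ref{t1}(iii).} Let $r=2$, $\alpha(t)=\min\{|t|,1\}$, and
\begin{align*}
x_1(\xi)&=\int_0^\xi u\,ds,\\
x_2(\xi)&=\int_0^1\left[x_2+\alpha(x_1)-\big(\alpha(x_1)+\alpha(|u|-1)\big)\arctan x_2\right]ds .
\end{align*}
Put $A=\int_0^1\alpha(x_1)\,ds$ and $B=\int_0^1\alpha(|u|-1)\,ds$. If $A=0$, then $u=0$ and $B=1$, so $A+B>0$ always. The trajectory is unique, with $x_2=\tan\frac{A}{A+B}$, and $\mathbf X$ is bounded.

For $u_j(s)=\mathrm{sign}\sin2\pi js$ we have $B=0$ and $x_2=\tan1$. Fix $\delta\in(0,1)$ and obtain $v_j\in V_\delta(u_j)$ by multiplying $u_j$ by $\sqrt{1+3/\delta}$ on $[0,\delta]$. For $v_j$ we have $B=\delta$, while $A\to0$ because $v_j\to0$ weakly. So $x_2\to0$, and the system is not uniformly robust.
\end{example}

\begin{example}
\emph{The condition $L(r)<1$ in Theorem \ref{t4} cannot be relaxed to $L(r)\le1$.} For $x(\xi)=1+\int_0^1x(s)u(s)\,ds$ and $r=1$ we have $L(r)=1$. For $0<\delta<1$ the control $u=\chi_{[\delta,1]}$ generates $x=1/\delta$, but the control $v\equiv1$, which lies in $V_\delta(u)$, generates no trajectory.
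\end{example}

\begin{example}
\emph{Exceptional controls in Theorem \ref{t5}(ii) can occur for a whole ball of free terms.} The solutions of
\[
x(\xi)=h(\xi)+\int_0^1\left[x(s)-|x(s)|+u(s)\right]ds
\]
are the functions $h+c$, $c\in\mathbb R$, with $\|h+c\|_1=\int_0^1(h+u)$. So a trajectory exists exactly when $\int_0^1u\ge\tau$, where $\tau=\min_c\|h+c\|_1-\int_0^1h$. If $\|h\|_2<r/2$, then $|\tau|<r$, and $u\equiv\tau$ generates a trajectory. Exhausting the resource by a negative constant on $[0,\delta]$ makes the integral of the control less than $\tau$. The new control generates no trajectory.
\end{example}

\begin{example}
\emph{Exceptional free terms in Theorem \ref{t5}(ii) can occur.} Let $e_i$ be a dense sequence in the unit ball of $L_2$, and put $e(\xi,s)=e_i(s)$ for $2^{-i}<\xi\le2^{1-i}$. Take $r=2$ and
\[
x_1(\xi)=\int_0^1e(\xi,s)u(s)\,ds,\qquad
x_2(\xi)=\int_0^1\left[x_2+|x_2|+(x_1-1)_+\right]ds .
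\]
The second equation says that $x_2=0$ and $x_1\le1$ almost everywhere. So a trajectory exists exactly when $\|u\|_2\le1$. Every control in this ball generates a nonrobust trajectory, since $\mathbf X^*$ is empty. This system satisfies all the assumptions of \cite{hhg} except (\ref{old}).
\end{example}

\end{document}
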